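# CONSTRAINED OPEN MAPPING THEOREMS AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Bian and Webb proved that a Lipschitz mapping is open on a closed subset $K$ of a Banach space $X$ if its Gâteaux derivatives are uniformly surjective on the tangent cones of $K$. For mappings whose derivative is norm continuous on $K$, it is determined how far the Lipschitz assumption can be relaxed. It can be replaced by continuity if and only if $X$ is reflexive, and by closedness of the graph if and only if $X$ is finite-dimensional. In both cases the rate of openness is unchanged. In a nonreflexive space it cannot be replaced by any modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, even for real functions whose derivative is constant on $K$.

## 1. *Introduction*

A constrained open mapping theorem deduces the openness of a mapping $f$ on a closed set $K\subset X$ from a condition such as

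$$B_Y\subset Df(x)(T_K(x)\cap cB_X),\quad x\in K, \tag{1.1}$$

where $T_K(x)$ is the contingent cone. For Fréchet derivatives see Aubin and Frankowska [**2**, Theorem 3.4.3]. Without a constraint, derivatives along rays are enough (see Welsh [**16**] and Ekeland [**11**]). Further tangential criteria can be found in [**8**, **12**].

Bian and Webb [**4**] treated constraints using only derivatives along rays. Their results are of two kinds: either $K$ is any closed set and $f$ is Lipschitz, or $f$ has closed graph and $K$ is a closed convex cone. The Lipschitz condition serves to compare $f(x+t_nv_n)$ with $f(x+t_nv)$ when $v_n\to v$, and Hadamard differentiability would serve equally well. A theorem for continuous Gâteaux differentiable mappings on closed sets is stated by Jourani and Silva [**13**, Theorem 4.1], but its proof uses the same comparison. An example in the plane (Example 4.5) shows that some further assumption is needed.

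In this paper we suppose that $Df$ is norm continuous on $K$, and we find how far the two kinds of result in [**4**] can be combined. The answer depends on the space.

If $X$ is reflexive, continuity of $f$ suffices for every closed $K$. If $X$ is finite-dimensional, a closed graph suffices. Since the derivative is assumed only at points of $K$, the comparison above is not available. We replace it by a category argument on a compact subset of $K$, which is constructed by slicing minimal tangent sets.

Our examples show that both results are best possible. In every nonreflexive space we construct a closed set $K$ and a real function, as nearly Lipschitz as we wish, which has a constant derivative on $K$, satisfies (1.1), and attains its maximum on $K$. If the space is separable, the function can be taken Gâteaux differentiable everywhere. In every infinite-dimensional space we give a counterexample with closed graph. As applications, we obtain characterizations of reflexive spaces and of finite-dimensional spaces.

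## 2. *Preliminaries*

Throughout, $X,Y,Z,W$ are real Banach spaces. The open unit ball of $X$ is $B_X$, and $B(x,r)$ is the open ball with centre $x$ and radius $r$. We write $d(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$, with $\inf\varnothing=\infty$. The family of nonempty bounded closed convex subsets of $Z$ is $\mathcal C(Z)$, and $|C|=\sup_{u\in C}\|u\|$.

For $x\in K$, the cone $T_K(x)$ consists of the limits of sequences $(x_n-x)/t_n$ with $x_n\in K$ and $t_n\to0+$. A vector is *paratingent* to $K$ at $x$ if it is the limit of a sequence $(x_n'-x_n)/t_n$ with $x_n,x_n'\in K$, $x_n\to x$ and $t_n\to0+$.

Let $\Omega\subset X$ be open. A mapping $f:\Omega\to Y$ is *closed* if its graph is closed in $\Omega\times Y$. If $f$ is closed and $\dim Y<\infty$, then

$$x_n\to x\text{ in }\Omega\ \text{ and }\ \sup_n\|f(x_n)\|<\infty\quad\text{imply}\quad f(x_n)\to f(x). \tag{2.1}$$

Gâteaux derivatives are always bounded and linear.

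DEFINITION 2.1. Let $a\geqslant0$. A function $g:\Omega\to\mathbb R$ is *$a$-flat* at $x$ if

$$\limsup_{t\to0+}t^{-1}|g(x+tv)-g(x)|\leqslant a\|v\|\quad\text{for all }v\in X.$$

Thus $g$ is $0$-flat at $x$ exactly when it has Gâteaux derivative zero there.

The next notion is due to Cârjă, Necula and Vrabie [**7**].

DEFINITION 2.2. A bounded set $C\subset Z$ is *tangent* to $\Gamma\subset Z$ at $z\in\Gamma$ if

$$\liminf_{t\to0+}t^{-1}d(z+tC,\Gamma)=0.$$

It is tangent to $\Gamma$ *on* an open set $O$ if this holds at every $z\in\Gamma\cap O$.

A bounded set which meets $T_\Gamma(z)$ is tangent at $z$. The empty set is tangent at no point.

We use the following known results. A *slice* of $C$ is a nonempty intersection of $C$ with an open half-space.

(F1) (Ekeland's principle [**2**, Theorem 3.3.1].) Let $V$ be a lower semicontinuous real function, bounded below, on a complete metric space. Given $\bar x$ and $\varepsilon>0$, there is $\hat x$ with $V(\hat x)+\varepsilon d(\bar x,\hat x)\leqslant V(\bar x)$ and $V(\hat x)\leqslant V(x)+\varepsilon d(x,\hat x)$ for all $x$.

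(F2) (Troyanski [**15**].) A reflexive space $Z$ has an equivalent norm which is Fréchet differentiable away from $0$, and each $C\in\mathcal C(Z)$ is the closed convex hull of its strongly exposed points. Hence, if an open half-space $H$ meets $C$, then $C$ has slices of arbitrarily small diameter whose closures lie in $H$.

(F3) (Kadec and Pełczyński; see [**1**, Theorem 1.5.6].) A bounded weakly closed set which does not contain $0$ and is not weakly compact contains a basic sequence.

(F4) (Bartle and Graves; see [**3**, Chapter 1].) If $W_0$ is a closed subspace of $W$, the quotient map $\pi:W\to W/W_0$ has a continuous positively homogeneous right inverse $\sigma$. Hence $\Pi=I-\sigma\pi:W\to W_0$ is continuous and positively homogeneous, and $\Pi(w+x)=\Pi w+x$ for $x\in W_0$.

(F5) (See [**3**, Chapter 6].) A real Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere with respect to each nondegenerate Gaussian measure.

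## 3. *Open mapping theorems for closed constraints*

We first study flat functions on closed sets, and then tangent sets in reflexive spaces. The two are combined in a mean value inequality, from which the open mapping theorem follows.

The first lemma is a relative form of a known category argument; compare Shkarin [**14**] and Zajíček [**17**].

LEMMA 3.1. *Let $U\subset X$ be open and let $Q\neq\varnothing$ be relatively closed in $U$. Suppose that $g:U\to\mathbb R$ is closed and is $a$-flat at each point of $Q$.*

(i) *There is an open set $O\subset U$ meeting $Q$ such that $g$ is Lipschitz on $Q\cap O$.*

(ii) *If $Q$ is separable, there is $\bar x\in Q$ such that*

$$\limsup_{n\to\infty}t_n^{-1}|g(x_n')-g(x_n)|\leqslant a\|u\|$$

*whenever $x_n,x_n'\in Q$, $x_n\to\bar x$, $t_n\to0+$ and $(x_n'-x_n)/t_n\to u$.*

*Proof.* For $\varepsilon>0$ and $N\in\mathbb N$, let $A(\varepsilon,N)$ be the set of $(x,v)\in Q\times X$ such that $|g(x)|\leqslant N$, $\|v\|+1\leqslant Nd(x,X\setminus U)$ and

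$$|g(x+tv)-g(x)|\leqslant t(a\|v\|+\varepsilon)\quad\text{for }0<t\leqslant1/N.$$

By (2.1), these sets are closed in $Q\times X$. They increase with $N$ and cover $Q\times X$, which is completely metrizable. By Baire's theorem, the open set $A(\varepsilon)=\bigcup_N\operatorname{int}A(\varepsilon,N)$ is dense in $Q\times X$.

Suppose that $x'=x+tu$ with $0<t\leqslant1/N$, and that $(x',v)$ and $(x,v+u)$ belong to $A(\varepsilon,N)$. Since $x'+tv=x+t(v+u)$, we have

$$|g(x')-g(x)|\leqslant t(a\|u\|+2a\|v\|+2\varepsilon). \tag{3.1}$$

(i) Some $A(1,N)$ contains a nonempty set $(Q\cap O)\times B(v,2\rho)$, where $O\subset U$ is open and $\operatorname{diam}O\leqslant\rho/N$. For distinct $x,x'\in Q\cap O$, apply (3.1) with $t=\|x'-x\|/\rho$, so that $\|u\|=\rho$.

(ii) Replacing $X$ by the closed span of $Q$, we may suppose that $X$ has a countable base of nonempty open sets $V_j$. For all $j,k$, the projection of $A(1/k)\cap(Q\times V_j)$ to $Q$ is open and dense. Let $\bar x$ belong to all these projections. Then each set $G_k=\{v:(\bar x,v)\in A(1/k)\}$ is open and dense in $X$.

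Given sequences as in the statement, put $u_n=(x_n'-x_n)/t_n$ and choose $v\in G_k\cap(G_k-u)$ with $\|v\|<1/k$. For some $N$ and all large $n$, both $(x_n',v)$ and $(x_n,v+u_n)$ lie in $A(1/k,N)$. By (3.1), the upper limit is at most $a\|u\|+(2a+2)/k$. Let $k\to\infty$. □

For a single set, the next lemma is a standard approximate viability result (see [**7**]). We need it for the intersection of a chain. The smooth penalization in the proof is in the spirit of Borwein and Strojwas [**6**] and Clarke and Ledyaev [**9**].

LEMMA 3.2. *Let $Z$ be reflexive, $\Gamma\subset Z$ closed, $z_0\in\Gamma$ and $T,\varepsilon>0$. Let $\mathcal F\subset\mathcal C(Z)$ be nonempty and totally ordered by inclusion, and put $C=\bigcap\mathcal F$. Suppose that every member of $\mathcal F$ is tangent to $\Gamma$ on $z_0+[0,T]C+\varepsilon B_Z$. Then $d(z_0+TC,\Gamma)=0$.*

*Proof.* By weak compactness, $C\neq\varnothing$. After changing $\varepsilon$, we may suppose by (F2) that $\|\cdot\|^2$ is Fréchet differentiable. Keeping only the members of $\mathcal F$ contained in a fixed one, we may also suppose that $|F|<R$ for all $F\in\mathcal F$.

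Let $k>T/\varepsilon^2$, give $\Gamma\times[0,T]$ the sum metric, and put

$$\Phi(z,t)=k\,d(z,z_0+tC)^2-t.$$

Apply (F1) with initial point $(z_0,0)$ and constant $1/(2R+2)$. The resulting point $(z,t)$ satisfies $\Phi(z,t)\leqslant0$, so

$$d(z,z_0+tC)^2\leqslant T/k<\varepsilon^2. \tag{3.2}$$

Suppose that $t<T$. Let $p$ be a point of $z_0+tC$ nearest to $z$, let $\xi$ be the derivative of $k\|\cdot\|^2$ at $z-p$, and let $u$ maximize $\xi$ on $C$. By weak compactness, there is $F\in\mathcal F$ on which $\xi<\xi(u)+\frac14$. By (3.2), $F$ is tangent at $z$. So there are $h_n\to0+$ and $u_n$ with $z+h_nu_n\in\Gamma$ and $d(u_n,F)\to0$. Since $p+h_nu\in z_0+(t+h_n)C$,

$$\Phi(z+h_nu_n,t+h_n)-\Phi(z,t)\leqslant h_n(\xi(u_n-u)-1)+o(h_n)\leqslant-\tfrac34h_n+o(h_n).$$

By the choice of $(z,t)$, the left side is at least $-h_n/2$ for large $n$. This contradiction shows that $t=T$. Now let $k\to\infty$ in (3.2). □

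We note two consequences, for $Z$ reflexive and $\Gamma$ closed.

(V1) If $C\in\mathcal C(Z)$ is tangent to $\Gamma$ on an open set $O$, then $C$ contains a minimal member of $\mathcal C(Z)$ with this property. We call such a member *minimal on $O$*. Indeed, by Lemma 3.2 with small $T$ and $\varepsilon$, the property passes to intersections of chains, so Zorn's lemma applies.

(V2) Let $D\in\mathcal C(Z)$ and $z_1\in\Gamma$, and suppose that $d(z_1+TD,\Gamma)>0$. Then there are points of $\Gamma$, arbitrarily close to $z_1+[0,T]D$, at which $D$ is not tangent. This is the case $\mathcal F=\{D\}$.

The following proposition is the main step. It produces difference quotients which converge in norm, as Lemma 3.1(ii) requires.

PROPOSITION 3.3. *Let $Z$ be reflexive, $\Gamma\subset Z$ closed and $O\subset Z$ open, and let $C,D\in\mathcal C(Z)$. Suppose that $C$ is tangent to $\Gamma$ on $O$ and that $D$ is not. Then there is a nonempty compact set $Q\subset\Gamma\cap O$ which has, at each of its points, a paratingent vector belonging to $C\setminus D$.*

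*Proof.* We first prove the following claim.

*Let $F$ be minimal on an open set $V$ meeting $\Gamma$, let $S$ be a slice of $F$, and let $\eta>0$. Then there are $t\in(0,\eta)$ and $z^0,z^1\in\Gamma\cap V$ such that $F\setminus S$ is tangent at neither point and $d((z^1-z^0)/t,S)<\eta$.*

Put $F'=F\setminus S$. If $F'$ is empty, the claim follows from the tangency of $F=S$ at any point $z^0\in\Gamma\cap V$. Otherwise $F'\in\mathcal C(Z)$, and minimality gives $z^0\in\Gamma\cap V$ at which $F'$ is not tangent. Choose $r\in(0,\eta)$ such that $B(z^0,r(|F|+r))\subset V$ and

$$d(z^0+tF',\Gamma)\geqslant rt\quad\text{for }0<t<r. \tag{3.3}$$

Let $T=r/2$. As $F$ is tangent at $z^0$, there are $\tau\in(0,T)$ and $z_1\in\Gamma$ with

$$d(z_1,z^0+\tau F)<r\tau/2,\qquad\|z_1-z^0\|<rT.$$

By (3.3), $d(z_1+TF',\Gamma)>0$. So (V2) gives $s\in[0,T]$ and a point $z^1\in\Gamma$, at which $F'$ is not tangent, with $d(z^1,z_1+sF')<r\tau/2$.

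Put $t=\tau+s<r$ and $u=(z^1-z^0)/t$. Since $\tau F+sF'\subset tF$, we have $d(u,F)<r$. In particular $z^1\in V$. By (3.3), $d(u,F')\geqslant r$. Therefore $d(u,S)<r$, and the claim is proved.

For every sequence $\sigma$ of zeros and ones of finite length $n$, we now choose an open set $O_\sigma$ meeting $\Gamma$, a set $F_\sigma$ minimal on $O_\sigma$, and a slice $S_\sigma$ of $F_\sigma$ of diameter less than $2^{-n}$.

Let $O_\varnothing=O$ and let $F_\varnothing\subset C$ be minimal on $O$. Since $D$ is not tangent on $O$, we have $F_\varnothing\not\subset D$. By the separation theorem and (F2), we can choose $S_\varnothing$ with closure disjoint from $D$.

Suppose that the choices have been made for $\sigma$. The claim, with $\eta=2^{-n}$, gives $t_\sigma$, $z_\sigma^0$ and $z_\sigma^1$. For $i=0,1$, let $O_{\sigma i}$ be an open ball with centre $z_\sigma^i$ and radius less than $2^{-n}t_\sigma$, whose closure lies in $O_\sigma$. Let $F_{\sigma i}\subset F_\sigma$ be minimal on $O_{\sigma i}$. This set is tangent at $z_\sigma^i$, so it is not contained in $F_\sigma\setminus S_\sigma$. By (F2), it has a slice $S_{\sigma i}\subset S_\sigma$ of diameter less than $2^{-n-1}$.

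Along each $\beta\in\{0,1\}^{\mathbb N}$, the closures of the sets $O_{\beta|n}$ shrink to a point $z_\beta\in\Gamma\cap O$. The closures of the sets $S_{\beta|n}$ shrink to a point $u_\beta\in C\setminus D$. The map $\beta\mapsto z_\beta$ is continuous, so its range $Q$ is compact.

For $\sigma=\beta|n$, take $z_n\in Q\cap O_{\sigma0}$ and $z_n'\in Q\cap O_{\sigma1}$. Then $z_n\to z_\beta$, $t_{\beta|n}\to0$ and

$$\|(z_n'-z_n)/t_{\beta|n}-u_\beta\|\leqslant4\cdot2^{-n}.$$

Thus $u_\beta$ is paratingent to $Q$ at $z_\beta$. □

PROPOSITION 3.4. *Let $K\subset X$ be closed, let $U\subset X$ be open, and let $C\in\mathcal C(X)$ be tangent to $K$ on $U$. Let $g:U\to\mathbb R$ be $a$-flat at each point of $K\cap U$. Suppose that either $X$ is reflexive and $g$ is continuous, or $\dim X<\infty$ and $g$ is closed. Then for each $x\in K\cap U$ there are $t_n\to0+$ and $x_n\in K\cap U$ such that*

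$$d(x_n,x+t_nC)=o(t_n),\qquad|g(x_n)-g(x)|\leqslant a|C|t_n+o(t_n).$$

*Proof.* *The reflexive case.* Give $Z=X\times\mathbb R$ the maximum norm and write $\tilde x=(x,g(x))$. Let $\Gamma$ be the closure of $\{\tilde x:x\in K\cap U\}$. Taking the closure adds no points of $U\times\mathbb R$. Put $b=a|C|$, $D=C\times[-b,b]$ and

$$P=\{x\in K\cap U:D\text{ is not tangent to }\Gamma\text{ at }\tilde x\}.$$

We must show that $P$ is empty. Suppose that it is not. Lemma 3.1(i), applied to the closure of $P$ in $U$, gives an open set $O\subset U$ meeting $P$ such that $g$ is Lipschitz on $P\cap O$, say with constant $\Lambda$. Put

$$b'=b+\Lambda(|C|+1),\qquad D'=C\times[-b',b'].$$

We show that $D'$ is tangent to $\Gamma$ on $O\times\mathbb R$. Since $D\subset D'$, only points $\tilde x$ with $x\in P\cap O$ need be considered. Let $\eta\in(0,1)$ be so small that $B(x,\eta(|C|+1))\subset O$. Choose $T\in(0,\eta/2)$ with $\delta=d(\tilde x+TD,\Gamma)>0$. By the tangency of $C$ and the continuity of $g$, there are $\tau\in(0,T)$ and $x_1\in K\cap U$ with

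$$d(x_1,x+\tau C)<\eta\tau/2,\qquad\|\tilde x_1-\tilde x\|<\delta.$$

Then $d(\tilde x_1+TD,\Gamma)>0$. By (V2), there are $s\in[0,T]$ and a point $(x',\lambda)\in\Gamma$, at which $D$ is not tangent, with $d(x',x_1+sC)<\eta\tau/2$.

For $t=\tau+s<\eta$ we get $d(x',x+tC)<\eta t$, and so $\|x'-x\|<t(|C|+1)$. It follows that $x'\in P\cap O$, $\lambda=g(x')$ and $|g(x')-g(x)|\leqslant b't$. Hence $d(\tilde x+tD',\Gamma)<\eta t$. Since $\eta$ is arbitrarily small, $D'$ is tangent at $\tilde x$.

Proposition 3.3 now gives a nonempty compact subset of $\Gamma\cap(O\times\mathbb R)$ with a paratingent vector $(u,\lambda)\in D'\setminus D$ at each of its points. Such a vector satisfies $|\lambda|>b\geqslant a\|u\|$. This contradicts Lemma 3.1(ii), applied to the projection of the compact set to $X$.

*The finite-dimensional case.* Choose $T>0$ with $x+[0,T]C\subset U$. By Lemma 3.2 and the compactness of $C$, for each $m$ there are points $x=y_0,y_1,\dots,y_m$ of $K$ with $y_{j+1}\in y_j+(T/m)C$. The Arzelà–Ascoli theorem, applied to the corresponding polygons, gives $\varphi:[0,T]\to K\cap U$ with

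$$\varphi(0)=x,\qquad\varphi(t)-\varphi(s)\in(t-s)C\quad\text{for }s<t.$$

It suffices to prove that $\psi=g\circ\varphi$ is $b$-Lipschitz for every $b>a|C|$.

Let $P$ be the compact set of points of $[0,T]$ having no relative neighbourhood on which $\psi$ is $b$-Lipschitz. If $(s,t)$ misses $P$, then $\psi$ is $b$-Lipschitz on $(s,t)$, and hence on $[s,t]$ by (2.1).

Suppose that $P\neq\varnothing$. Let $\varphi(\bar s)$, with $\bar s\in P$, be the point given by Lemma 3.1(ii) for $Q=\varphi(P)$. The difference quotients of $\varphi$ lie in the compact set $C$, so every sequence of them has a subsequence converging in $C$. Hence $\psi$ is $b$-Lipschitz on $P\cap I$ for some relatively open interval $I$ containing $\bar s$. If $[s,t]\subset I$ meets $P$, divide it at its first and last points in $P$. This shows that $\psi$ is $b$-Lipschitz on $I$, contrary to $\bar s\in P$. So $P$ is empty. □

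THEOREM 3.5. *Let $K\subset X$ be closed, $\Omega\subset X$ open and $f:\Omega\to Y$. Suppose that either*

(A) *$X$ is reflexive and $f$ is continuous, or*

(B) *$X$ is finite-dimensional and $f$ is closed.*

*Let $c>0$ and $\alpha,\gamma\geqslant0$, with $\gamma+\alpha c<1$. Suppose that there are bounded linear operators $L(x):X\to Y$, depending norm continuously on $x\in K\cap\Omega$, such that for all $x\in K\cap\Omega$*

(i) $\limsup_{t\to0+}t^{-1}\|f(x+tv)-f(x)-tL(x)v\|\leqslant\alpha\|v\|$ *for all* $v\in X$;

(ii) $B_Y\subset L(x)(T_K(x)\cap cB_X)+\gamma B_Y$.

*Put $\kappa=(1-\gamma-\alpha c)/c$. Then, whenever $x_0\in K$ and $B(x_0,\delta)\subset\Omega$,*

$$B(f(x_0),\kappa\delta)\subset f(K\cap B(x_0,\delta)),$$

*and $f_K^{-1}(y)=\{x\in K\cap\Omega:f(x)=y\}$ is pseudo-Lipschitz around $(f(x_0),x_0)$.*

*Proof.* In case (B), condition (ii) and Riesz's lemma show that $L(x_0)$ is onto. So $\dim Y<\infty$ and (2.1) applies to $f$.

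Let $\|y-f(x_0)\|<\kappa'\delta'$, where $0<\kappa'<\kappa$ and $0<\delta'<\delta$. In both cases $V(x)=\|y-f(x)\|$ is lower semicontinuous. By (F1), there is $\hat x\in K\cap B(x_0,\delta')$ with

$$V(\hat x)\leqslant V(x)+\kappa'\|x-\hat x\|\quad\text{for all }x\in K\cap\overline{B(x_0,\delta')}. \tag{3.4}$$

Suppose that $V(\hat x)>0$. Put $e=(y-f(\hat x))/V(\hat x)$ and $A=L(\hat x)$. Given $\eta\in(0,1)$, let $U\subset\Omega$ be an open ball about $\hat x$ such that $\|L(x)-A\|\leqslant\eta$ on $K\cap U$. Define

$$C=\{u:\|u\|\leqslant c,\ \|Au-e\|\leqslant\gamma+\eta+\eta c\},\qquad g(x)=\|f(x)-f(\hat x)-A(x-\hat x)\|.$$

Condition (ii), applied to $(1-\eta)e$, shows that $C$ meets $T_K(x)$ for every $x\in K\cap U$. By (i), $g$ is $(\alpha+\eta)$-flat at these points. It is continuous in case (A), and closed in case (B) by (2.1).

Let $x_n,t_n$ be given by Proposition 3.4 at $\hat x$. Then $\|x_n-\hat x\|\leqslant ct_n+o(t_n)$ and, for large $n$,

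$$\begin{aligned}V(x_n)&\leqslant\|V(\hat x)e-A(x_n-\hat x)\|+g(x_n)\\&\leqslant V(\hat x)-t_n+(\gamma+\eta+\eta c)t_n+(\alpha+\eta)ct_n+o(t_n).\end{aligned}$$

With (3.4), this gives $1\leqslant\gamma+\alpha c+\kappa'c+\eta(1+2c)$, which is false for small $\eta$. Hence $f(\hat x)=y$, and the inclusion follows.

Applying the inclusion at points $x_1\in K\cap B(x_0,\delta/2)$, we get

$$d(x_1,f_K^{-1}(y))\leqslant\kappa^{-1}\|y-f(x_1)\|\quad\text{whenever }\|y-f(x_1)\|<\kappa\delta/2.$$

This gives the pseudo-Lipschitz property. □

REMARK 3.6. Condition (i) holds if $f$ is the sum of a mapping with Gâteaux derivative $L(x)$ and an $\alpha$-Lipschitz mapping. The rate $\kappa$ is then the one obtained for Lipschitz mappings in [**4**, Corollary 3.10]. It is exact for $X=Y=K=\mathbb R$, $L=(1-\gamma)/c$ and $f(x)=\kappa x$. Bian and Webb need neither reflexivity nor continuity of the derivative, so neither result contains the other.

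## 4. *Counterexamples*

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with

$$\omega(0)=0,\qquad\lim_{r\to0+}\omega(r)/r=\infty. \tag{4.1}$$

Such a function is subadditive. We call a real function $f$ *$\omega$-continuous*, with constant $M$, if

$$|f(x)-f(x')|\leqslant M(\|x-x'\|+\omega(\|x-x'\|))\quad\text{for all }x,x'.$$

For instance, $\omega(r)$ may equal $r\log\log(1/r)$ near $0$.

In the next two theorems we fix $L\in X^*$ and $e\in X$ with $\|L\|=\|e\|=Le=1$, and put $W=\ker L$. We write $(s,w)$ for $se+w$, where $w\in W$, so that $L(s,w)=s$.

THEOREM 4.1. *Let $X$ be nonreflexive and let $\omega$ be as above. There are a closed set $K\subset X$ and an $\omega$-continuous function $f:X\to\mathbb R$ such that*

(i) *$f$ has Gâteaux derivative $L$ at every point of $K$;*

(ii) $[-1,1]\subset L(T_K(x)\cap5B_X)$ *for every* $x\in K$;

(iii) $f(K)=(-\infty,0]$.

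*If $X$ is separable, $f$ can be chosen Gâteaux differentiable at every point of $X$.*

The space $W$ is nonreflexive. Take $h\in W^*$ with $\|h\|=2$. The set $\{w:\|w\|\leqslant1,\ h(w)=1\}$ contains a translate of a ball of $\ker h$, so it is not weakly compact. By (F3), it contains a basic sequence. Split this sequence into two infinite subsequences, written $(e_m)_{m\in\mathbb N}$ and $(b_i)_{i\in\mathbb N\times\mathbb N}$. All the terms have norm at least $\frac12$, so the coordinate functionals of the whole sequence extend to functionals $e_m^*,b_i^*\in W^*$ whose norms are bounded by some $\mu\geqslant1$.

Let $W_0$ be the closed span of the $e_m$, and put

$$E=\{x\in W_0:e_m^*(x)\in2^{-m}\mathbb Z\text{ for all }m\}.$$

This is a closed separable additive group, of a kind studied in [**10**]. From any point of $E$, the functional $h$ can be increased at unit rate by arbitrarily small steps in $E$. Nevertheless, its restriction to $E$ has an extension with derivative zero on $E$. The function $p_0$ in the proof is modelled on the convex functions of Borwein and Fabian [**5**].

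LEMMA 4.2. *There are $k\geqslant1$ and a function $G_0:W\to\mathbb R$ which is $\omega$-continuous with constant $k$, is $0$-flat at every point of $E$, and satisfies*

$$|G_0(w)-h(x)|\leqslant k\|w-x\|\quad\text{for all }x\in E,\ w\in W. \tag{4.2}$$

*Proof.* Let $R_m:W_0\to W_0$ delete the first $m-1$ coordinates. These operators are uniformly bounded and tend to $0$ pointwise. Define

$$p_0(w)=4\sup_m\,(\|R_mw\|-2^{-m-2}/\mu)_+,\quad w\in W_0.$$

This function is Lipschitz. For fixed $w$ and $m_0$, and small $t>0$, we have $p_0(tw)\leqslant4t\sup_{m\geqslant m_0}\|R_mw\|$. So $p_0(tw)=o(t)$.

If $0\neq x\in E$ has its first nonzero coordinate in place $m$, then $R_mx=x$ and $\|x\|\geqslant2^{-m}/\mu$. Hence

$$p_0(w)+p_0(w+x)\geqslant4(\|x\|-2^{-m-1}/\mu)\geqslant2\|x\|\geqslant|h(x)|. \tag{4.3}$$

Let $\Pi$ be as in (F4) and put $p_1=p_0\circ\Pi$. Since $\Pi$ is continuous and positively homogeneous, $p_1\leqslant k\|\cdot\|$ for some $k\geqslant1$. Define

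$$p(w)=\sup_{w'\in W}\{p_1(w')-k\|w-w'\|-\omega(\|w-w'\|)\}.$$

Then $0\leqslant p_1\leqslant p\leqslant k\|\cdot\|$, and $p$ is $\omega$-continuous with constant $k$. By (4.3) and (F4),

$$p(w)+p(w+x)\geqslant|h(x)|\quad\text{for all }w\in W,\ x\in E. \tag{4.4}$$

We check that $p(tv)=o(t)$ for each $v\in W$. Let $\varepsilon>0$. By the properties of $p_0$ and $\Pi$, there is $\rho>0$ such that, for all small $t$, we have $p_1(tv')\leqslant\varepsilon t$ whenever $\|v'-v\|\leqslant\rho$. If $\|v'-v\|>\rho$, the expression in braces, with $w=tv$ and $w'=tv'$, is at most $kt\|v\|-\omega(\rho t)$. By (4.1), this is negative for small $t$. Thus $p(tv)\leqslant\varepsilon t$ for small $t$.

Finally, put $G_0(w)=\inf_{x\in E}\{h(x)+p(w-x)\}$. By (4.4), $|G_0(w)-h(x)|\leqslant p(w-x)$ for every $x\in E$. This gives (4.2) and the flatness, and $G_0$ inherits the modulus of continuity of $p$. □

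*Proof of Theorem* 4.1. We attach short segments to the graph of $h|_E$ to create the tangent vectors required by (ii). We then make $G_0$ locally constant along the projections of these segments.

Put $\theta=1/(8\mu)$ and $\Lambda_n=k+4kn/\theta$. By (4.1), there are $m_1<m_2<\cdots$ such that the numbers $t_n=2^{-m_n}$ satisfy

$$\omega(r)\geqslant\Lambda_nr\quad\text{for }0\leqslant r\leqslant t_n. \tag{4.5}$$

Let $\delta_n=t_n/n$. For each $n$, choose a maximal subset of $E$ whose points have mutual distances at least $\delta_n$. It is countably infinite, and we list it as $x_i$ with $i=(n,j)$, $j\in\mathbb N$. Below, $n$ always denotes the first component of $i$. Put

$$y_i=x_i+2t_ne_{m_n}\in E,\qquad z_i=x_i+\delta_nb_i,\qquad c_i(\lambda)=y_i+\lambda(z_i-y_i).$$

Then $h(y_i)=h(x_i)+2t_n$ and $\|z_i-y_i\|\leqslant3t_n$. Also

$$b_i^*(c_i(\lambda))=\lambda\delta_n,\qquad b_l^*(c_i(\lambda))=0\quad\text{for }l\neq i. \tag{4.6}$$

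*Step* 1: *the constraint.* Define

$$H_0=\{(h(x),x):x\in E\},\qquad I_i=\{(h(y_i)-\lambda t_n,\ c_i(\lambda)):0<\lambda\leqslant1\},$$

$$H=H_0\cup\bigcup_iI_i,\qquad K=H-[0,\infty)e.$$

Each set $H_0\cup I_i$ is closed. To see that $H$ is closed, it therefore suffices to consider a convergent sequence whose terms lie on distinct segments $I_i$. The term with parameter $\lambda$ is within $4\lambda t_n$ of $H_0$. Passing to a subsequence, we may suppose that either $n\to\infty$ or $n$ is constant. In the second case $\lambda\to0$, by (4.6) and the Cauchy property. In both cases the limit lies in $H_0$. So $H$ is closed.

On $H$ we have $|s-h(w)|\leqslant1$. Hence, if $(s_j-r_j,w_j)$ converges, with $(s_j,w_j)\in H$ and $r_j\geqslant0$, then $(s_j)$ has a convergent subsequence. Thus $K$ is closed.

The vector $-e$ belongs to every tangent cone of $K$, and $e$ belongs to the tangent cone at each point of $K\setminus H$. At a point of $I_i$, the tangent cone contains $(1,(y_i-z_i)/t_n)$, which has norm at most $4$. For $x\in E$ and each $n$, choose $i=(n,j)$ with $\|x_i-x\|<\delta_n$. Then $(h(x_i)+t_n,z_i)\in I_i$ and

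$$t_n^{-1}[(h(x_i)+t_n,z_i)-(h(x),x)]\to e.$$

So $e\in T_K((h(x),x))$, and (ii) is proved.

*Step* 2: *the function.* Consider the open subsets of $W$

$$N_i=\bigcup_{0<\lambda\leqslant1}B(c_i(\lambda),\theta\lambda\delta_n),\qquad N_i'=\bigcup_{0<\lambda\leqslant1}B(c_i(\lambda),2\theta\lambda\delta_n).$$

For $w\in B(c_i(\lambda),2\theta\lambda\delta_n)$ we have, using (4.6),

$$b_i^*(w)>\tfrac34\lambda\delta_n,\qquad|b_l^*(w)|<\tfrac14\lambda\delta_n\ \ (l\neq i),\qquad\|w-y_i\|<4\lambda t_n. \tag{4.7}$$

Thus $\|w-y_i\|\leqslant6n\,b_i^*(w)$ on $N_i'$, and so $y_i$ is the only point of $W_0$ in the closure of $N_i'$. Moreover $N_i'$ lies in

$$V_i=\{w:b_i^*(w)>|b_l^*(w)|\text{ for all }l\neq i\}.$$

The sets $V_i$ are pairwise disjoint and miss $W_0$. They are invariant under positive dilations and under translations by $W_0$. Consequently *a ray starting at a point of $E$ meets at most one of the sets $N_i'$.*

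Put $\Delta_i=h(y_i)-G_0$ and

$$g_i(w)=\operatorname{sgn}\Delta_i(w)\,\big(|\Delta_i(w)|-\Lambda_nd(w,N_i)\big)_+.$$

Suppose that $g_i(w)\neq0$. By (4.2) and (4.7), there are $\lambda\in(0,1]$ and $w'\in B(c_i(\lambda),\theta\lambda\delta_n)$ with

$$\Lambda_n\|w-w'\|<k\|w-y_i\|\leqslant k\|w-w'\|+4k\lambda t_n.$$

Hence $\|w-w'\|<\theta\lambda\delta_n$ and $w\in N_i'$. So $g_i$ vanishes outside $N_i'$, and $|g_i|\leqslant4kt_n$. We define

$$G=G_0+\sum_ig_i,\qquad f(s,w)=s-G(w).$$

At each point at most one $g_i$ is nonzero. We have $G=h$ on $E$, and $G=h(y_i)$ on $N_i$.

Let $w,w'\in W$ and $r=\|w-w'\|$. If $r\leqslant t_n$, then (4.5) gives

$$|g_i(w)-g_i(w')|\leqslant|G_0(w)-G_0(w')|+\Lambda_nr\leqslant(k+1)(r+\omega(r)).$$

If $r>t_n$, then $|g_i(w)-g_i(w')|\leqslant8kt_n\leqslant\Lambda_nt_n\leqslant\omega(r)$. At most two indices contribute to $G(w)-G(w')$. Hence $G$ and $f$ are $\omega$-continuous.

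Let $x\in E$ and $v\in W$. Along the ray $x+tv$, $t\geqslant0$, we have $G=G_0+g_i$ for a single index $i$. If $x\neq y_i$, then $g_i$ vanishes near $x$. If $x=y_i$, then

$$|g_i(x+tv)|\leqslant|G_0(x+tv)-G_0(x)|=o(t).$$

So $G$ is $0$-flat at each point of $E$. It is also $0$-flat on each open set $N_i$, where it is constant. Every $(s,w)\in K$ has $w\in E\cup\bigcup_iN_i$, and (i) follows.

We have $f=0$ on $H_0$ and $f<0$ on each $I_i$. Since $f(x-re)=f(x)-r$, this proves (iii).

*Step* 3: *smoothing.* Suppose that $X$ is separable and that $f$ is $\omega$-continuous with constant $M$. For large $N$, the functions $x\mapsto\inf_v\{f(x+v)+N\|v\|\}$ are Lipschitz, and they converge uniformly to $f$ as $N\to\infty$. Let $\nu$ be a nondegenerate Gaussian measure. If $u$ is Lipschitz, then $\int u(x+\varepsilon v)\,d\nu(v)$ is everywhere Gâteaux differentiable, by (F5) and dominated convergence, and it converges uniformly to $u$ as $\varepsilon\to0$. Both operations preserve moduli of continuity. So there are everywhere Gâteaux differentiable functions $f_j$, $j\geqslant0$, which are $\omega$-continuous with constant $M$ and satisfy $|f_j-f|\leqslant4^{-j}$.

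Write $d_K=d(\cdot,K)$. Averaging $d_K$ in the same way and composing with smooth real functions, we obtain Gâteaux differentiable functions $\chi_j:X\to[0,1]$ with Lipschitz constants $O(2^j)$, such that $\chi_j=0$ where $d_K\leqslant2^{-j-1}$ and $\chi_j=1$ where $d_K\geqslant2^{-j}$. With $\chi_{-1}=0$, put

$$\tilde f=f+\sum_{j\geqslant0}(\chi_j-\chi_{j-1})(f_j-f).$$

The terms of the sum are $\omega$-continuous with a common constant, and at most two are nonzero at any point. So $\tilde f$ is $\omega$-continuous. Off $K$ it equals the locally finite sum $\sum_j(\chi_j-\chi_{j-1})f_j$, which is Gâteaux differentiable. Finally $|\tilde f-f|\leqslant8d_K^2$, so $\tilde f$ has the same values and derivatives as $f$ on $K$. This completes the proof. □

REMARK 4.3. For $x\in K$, choose $u_\pm\in T_K(x)\cap5B_X$ with $Lu_\pm=\pm1$. The positively homogeneous map sending $\pm1$ to $u_\pm$ is a $0$-G inverse derivative of $f$ at $x$ in the sense of [**4**]. Thus all the assumptions of [**4**, Theorem 3.2] other than the Lipschitz condition hold, with $\alpha=\gamma=0$. When $X$ is separable, the same is true of [**4**, Corollary 3.10].

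Next we show that case (B) of Theorem 3.5 extends to no infinite-dimensional space.

THEOREM 4.4. *Let $X$ be infinite-dimensional. There are a closed set $K$ containing $0$ and a closed function $f:X\to\mathbb R$, satisfying* (i) *and* (ii) *of Theorem* 4.1*, such that $f(0)$ is an isolated point of $f(K\cap B_X)$.*

*Proof.* Let $(b_n)$ be a normalized basic sequence in $W$. Extend its coordinate functionals to $b_n^*\in W^*$ with norms at most $\mu$. Put

$$\varphi_n(s)=\max\{n^{-2},|s|-n^{-1}\},\qquad K=\{0\}\cup\bigcup_n\{(s,\varphi_n(s)b_n):s\in\mathbb R\}.$$

If a convergent sequence has its terms on distinct curves, then the values $\varphi_n(s)$ tend to $0$ along it, and so its limit is $0$. Hence $K$ is closed. The points $(\pm n^{-1},n^{-2}b_n)$ show that $\pm e\in T_K(0)$. Since each $\varphi_n$ is piecewise linear with slopes in $[-1,1]$, condition (ii) also holds at the other points of $K$.

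Let $\rho_n(w)=2\mu n^2d(w,[n^{-2},\infty)b_n)$ and $U_n=\{w\in W:\rho_n(w)<1\}$. On $U_n$ we have $b_n^*>1/(2n^2)>|b_l^*|$ for $l\neq n$. So the open sets $U_n$ are disjoint, none has $0$ in its closure, and a ray from $0$ meets at most one of them. Define

$$G=n\max\{2,(1-\rho_n)^{-1}\}\ \text{ on }U_n,\qquad G=0\ \text{ outside }\bigcup_nU_n.$$

Then $G$ is $0$-flat at $0$, and $G=2n$ on a neighbourhood of $[n^{-2},\infty)b_n$. For each $N$, the set $\{G\leqslant N\}$ is a finite union of closed sets on each of which $G$ is continuous. Hence $G$ is closed.

The function $f(s,w)=s-G(w)$ is therefore closed and satisfies (i). We have $f(0)=0$, while $f<-1$ at every other point of $K\cap B_X$. □

Two elementary examples concern the remaining assumptions of Theorem 3.5.

EXAMPLE 4.5. *The continuity of $L(\cdot)$ cannot be omitted.* Let $K=\{(s,s^2):s\in\mathbb R\}$ in the Euclidean plane. Take a smooth function $\chi$ which equals $1$ near $1$ and vanishes outside $(\frac12,2)$. Put

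$$f(s,w)=s\quad(s\geqslant0),\qquad f(s,w)=s-2s\chi(w/s^2)\quad(s<0).$$

Then $f$ is continuous, and is smooth away from the origin. On each ray from the origin it equals $s$ near the origin. So $f$ is everywhere Gâteaux differentiable, with $Df=(\pm1,0)$ on $K$, and (1.1) holds with $c=3$ for $|s|<1$. However, $f(s,s^2)=|s|$.

EXAMPLE 4.6. *An inverse derivative cannot replace condition* (i)*, even if it is linear and varies smoothly.* Let $K$ be the curve $q(s)=(s,s^2,s^3)$ in $\mathbb R^3$, and let

$$f(x,y,z)=\big((2x^3-3xy+z)/2\big)^{1/3}.$$

A calculation gives $f(q(s)+tq'(s))=t$ for all $s,t$. Thus $t\mapsto tq'(s)$ is an exact inverse derivative with values in $T_K(q(s))$. The function $f$ is continuous, but $f(K)=\{0\}$.

## 5. *Applications*

Call $(f,K)$ an *admissible pair* in $X$ if the following conditions hold:

- $K\subset X$ is nonempty and closed, and $f$ maps $X$ into a Banach space $Y$;
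- $f$ is Gâteaux differentiable at each point of $K$, and $Df$ is norm continuous on $K$;
- (1.1) holds for some $c>0$.

THEOREM 5.1. *Let $\omega$ be as in Section* 4. *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *for every admissible pair with $f$ continuous, $f|_K$ is an open mapping onto $Y$;*

(iii) *for every admissible pair with $f$ real and $\omega$-continuous and $Df$ constant on $K$, the set $f(K)$ is open.*

*Moreover, $X$ is finite-dimensional if and only if* (ii) *holds with 'closed' in place of 'continuous'.*

*Proof.* Theorem 3.5(A), with $\Omega=X$, $\alpha=\gamma=0$ and arbitrary $\delta$, shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4.1. The last assertion follows from Theorems 3.5(B) and 4.4. □

REMARK 5.2. If Gâteaux differentiability has its usual meaning, Example 4.5 shows that [**13**, Theorem 4.1], as stated in the cited version, needs a further assumption. For mappings which are continuous near the constraint, Theorems 3.5 and 4.1 show that norm continuity of the derivative on the constraint is sufficient exactly when the domain space is reflexive.

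In finite dimensions, part of the conclusion survives with no continuity assumption on the derivative.

COROLLARY 5.3. *Let $\dim X<\infty$ and let $K\subset X$ be nonempty and closed. Suppose that $f:X\to Y$ is continuous, is Gâteaux differentiable at each point of $K$, and satisfies* (1.1). *Then the restriction of $f$ to some dense relatively open subset of $K$ is an open mapping into $Y$.*

*Proof.* By (1.1), $\dim Y<\infty$. The entries of the matrix $Df$ are pointwise limits on $K$ of continuous functions, so the points of continuity of $Df|_K$ are dense in $K$. Let $x_1$ be such a point and let $0<\eta<1/(2c)$. On a small ball about $x_1$, Theorem 3.5 applies with the constant operator $L=Df(x_1)$, $\alpha=\eta$ and $\gamma=\eta c$. The intersection of $K$ with the union of these balls is the required set. □

## References

1. F. ALBIAC and N. J. KALTON, *Topics in Banach space theory* (Springer, New York, 2006).
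2. J.-P. AUBIN and H. FRANKOWSKA, *Set-valued analysis* (Birkhäuser, Boston, 1990).
3. Y. BENYAMINI and J. LINDENSTRAUSS, *Geometric nonlinear functional analysis*, Vol. 1 (American Mathematical Society, Providence, 2000).
4. W. BIAN and J. R. L. WEBB, 'Constrained open mapping theorems and applications', *J. London Math. Soc.* (2) 60 (1999) 897–911.
5. J. M. BORWEIN and M. FABIAN, 'On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability', *Canad. J. Math.* 45 (1993) 1121–1134.
6. J. M. BORWEIN and H. M. STROJWAS, 'Proximal analysis and boundaries of closed sets in Banach space, Part I: theory', *Canad. J. Math.* 38 (1986) 431–452.
7. O. CÂRJĂ, M. NECULA and I. I. VRABIE, *Viability, invariance and applications* (Elsevier, Amsterdam, 2007).
8. R. CIBULKA and M. FABIAN, 'On primal regularity estimates for set-valued mappings', *J. Math. Anal. Appl.* 438 (2016) 444–464.
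9. F. H. CLARKE and YU. S. LEDYAEV, 'Mean value inequalities in Hilbert space', *Trans. Amer. Math. Soc.* 344 (1994) 307–324.
10. T. DOBROWOLSKI, J. GRABOWSKI and K. KAWAMURA, 'Topological type of weakly closed subgroups in Banach spaces', *Studia Math.* 118 (1996) 49–62.
11. I. EKELAND, 'An inverse function theorem in Fréchet spaces', *Ann. Inst. H. Poincaré Anal. Non Linéaire* 28 (2011) 91–105.
12. A. D. IOFFE, 'Metric regularity. Theory and applications – a survey', arXiv:1505.07920.
13. A. JOURANI and F. J. SILVA, 'Metric regularity under Gâteaux differentiability with applications to optimization and stochastic optimal control problems', arXiv:1810.11617, version of October 2018.
14. S. A. SHKARIN, 'Points of discontinuity of Gâteaux-differentiable mappings', *Sibirsk. Mat. Zh.* 33 (1992) 176–185 (Russian).
15. S. L. TROYANSKI, 'On locally uniformly convex and differentiable norms in certain non-separable Banach spaces', *Studia Math.* 37 (1971) 173–180.
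16. S. C. WELSH, 'Open mapping and solvability of nonlinear equations in Banach spaces', *Proc. Roy. Soc. Edinburgh* 126A (1996) 239–246.
17. L. ZAJÍČEK, 'Hadamard differentiability via Gâteaux differentiability', arXiv:1210.4715.
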